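\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}[1]{\lVert #1\rVert}

\title{The Simulation Cost of Verifying Stochastic Hybrid Systems\\ over an Unbounded Time Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much simulation is needed to verify, with a fixed margin, unbounded-time temporal properties of the distribution of a stochastic system. The system is a restartable black box with an unknown mixing time $\tau$. Its state space is divided into $n$ known cells, and transition laws from the same cell overlap by a known amount. Finite Markov chains are a special case. The verifier is given a distribution $\rho$ within total variation distance $\delta$ of the invariant distribution, where $\delta$ is small compared with the margin. We give an algorithm that predicts an observable at all future times with about $\tau\,\Phi(\rho,\delta)$ simulation steps, for an explicit function $\Phi$. For every $\rho$ we prove a lower bound that matches up to logarithmic factors and a constant factor in $\delta$. For uniform $\rho$ the optimal cost is $\widetilde\Theta(\tau(n^{1/3}+\sqrt{\delta n}))$. Hence the entire future of an observable can be certified with far fewer runs than are needed to certify convergence of the distribution. On the other hand, no black-box verifier has a cost polynomial in the dimension for all such systems, even when the invariant distribution is known exactly.
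\end{abstract}

\section{Introduction}

Many requirements on a stochastic hybrid system concern its distribution rather than a single execution. A typical one says that the probability of a fault mode stays below a threshold at all times. Such requirements are expressed in the logics iLTL and MITL~\cite{KA,AFH}, with inequalities on expected values as atomic propositions. Wang, Roohi, West, Viswanathan and Dullerud~\cite{WRWVD} verify them by reducing the system to a Markov chain on $n$ cells and simulating that chain. Simulation is attractive because $n$ is exponential in the dimension, while the number of runs needed to estimate an expectation does not depend on $n$.

The difficulty is to pass from finitely many runs to a statement about infinite time. In~\cite{WRWVD} the verifier has an estimate of the invariant distribution with a known $\ell_1$ error. It doubles the horizon until the closeness test of Batu et al.~\cite{Batu} finds the current distribution near this estimate. The test takes about $n^{2/3}$ runs. It is also guaranteed to accept only at distances polynomially small in $n$, so a fixed estimation error does not ensure termination. A test that tolerates a fixed error needs order $n/\log n$ samples~\cite{VV11}. This one step therefore decides how the method scales, and it raises the question of what an unbounded horizon really costs.

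In this paper we answer the question for black-box systems that can be restarted and are contractive within each cell. Let $\rho$ be the estimate, let $\delta$ bound its total variation error, and put
\begin{equation}\label{eq:Phi}
\Phi(\rho,\delta)=\min_{H}\left[\frac1{\rho(H)}+\left(\frac{|H|}{\rho(H)^2}\right)^{1/3}+\left(\frac{\delta\,|H|}{\rho(H)^3}\right)^{1/2}\right],
\end{equation}
where $H$ ranges over the sets of cells with $\rho(H)>0$ and $\rho(H)\ge4\delta$. For fixed accuracy and local contraction constant, and for $\delta$ small compared with the accuracy, we predict an observable at all times with $\widetilde O(\tau\Phi(\rho,\delta))$ simulation steps (Theorem~\ref{thm:upper}). The mixing time $\tau$ is not given to the algorithm, and the correctness of its output does not depend on any mixing assumption. Conversely, for every $\rho$ with $\Phi(\rho,\delta/100)$ above an absolute constant, deciding a single safety formula takes $\widetilde\Omega(\tau\Phi(\rho,\delta/100))$ steps in the worst case (Theorem~\ref{thm:lower}). Here the tilde hides logarithmic factors.

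For uniform $\rho$, the optimal number of steps per mixing time is about $\sqrt n$ under the hypothesis of~\cite{WRWVD}, a fixed small error $\delta$. It is about $n^{1/3}$ when the invariant distribution is known exactly. With no estimate at all it is about $n$ (Theorem~\ref{thm:none}). The first two bounds lie below the barriers for the corresponding tests of distributions, which are $n/\log n$ for tolerant testing and $\sqrt n$ for certifying convergence to the uniform law~\cite{GR}. The algorithm applies to the reduced chain of~\cite{WRWVD}. It also applies directly to a locally contractive hybrid system, and then there is no reduction error and no global contraction rate to derive.

The algorithm avoids these barriers by never testing whether the distribution is near equilibrium. It looks for collisions between runs, and it can use either outcome. If runs from the same state do not collide, then the distribution is spread out and can never again concentrate on a set that is rare in equilibrium. Sampling from $\rho$ then shows that the states from which the observable misbehaves are rare. If runs do collide, then after mixing they also collide with runs started from $\rho$. One collision certifies only a tiny overlap, but the overlap is renewed in every round and accumulates to a coupling.

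Collisions of random walks were introduced for testing expansion by Goldreich and Ron~\cite{GR}, and applied to testing mixing in~\cite{Batu}. The closest earlier algorithms are those of Benjamini and Morris~\cite{BM} and of Ben-Hamou, Oliveira and Peres~\cite{BOP}. They estimate the mixing time of a walk on a graph of known size, at a cost that grows like the square root of that size. Estimators based on one trajectory~\cite{HKLPS,WK} must see the rarest state. Statistical model checking of unbounded path properties relies on other information, such as a lower bound on the transition probabilities~\cite{DHKP}. Diagnosing convergence is computationally hard~\cite{BBM}, and no finite list of diagnostics certifies it~\cite{Smola}.

Several ingredients come from elsewhere. Domination by the invariant distribution is the warm-start idea of Lov\'asz and Simonovits~\cite{LS}, and our regeneration argument is in the spirit of Nummelin's splitting~\cite{Nummelin}. A cube root from balancing collisions against uniform samples appears in the sum estimator of Motwani, Panigrahy and Xu~\cite{MPX}. Optimality for each reference distribution, with a constant slack in the tolerance, follows the model of Valiant and Valiant~\cite{VV17}. The lower bound compares likelihoods of transcripts, as in Patarin's technique~\cite{Patarin}.

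Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:horizon} analyzes three statistical trials, and Section~\ref{sec:smc} combines them into a model checking algorithm for discrete and continuous time. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:case} evaluates $\Phi$ in examples, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

We write $[n]=\{1,\dots,n\}$ and $\nu(g)=\int g\,d\nu$. The total variation distance is $\tv{\nu-\nu'}=\sup_A|\nu(A)-\nu'(A)|$. It bounds $|\nu(g)-\nu'(g)|$ whenever $0\le g\le1$. All sets and functions are measurable.

\subsection{Stochastic Hybrid System}

Let $\mathcal Q$ be a finite set of modes and $\X\subseteq\mathcal Q\times\mathbb R^d$ a Borel set. A discrete-time system is a Markov kernel $T$ on $\X$ with an initial distribution $\mu$. A weight function $\gamma:\X\to[0,1]$ defines the observable
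\[
y(t)=\mu T^t(\gamma).
\]
Continuous time is treated in Section~\ref{sec:ct}. Fix a partition of $\X$ into cells $s_1,\dots,s_n$. We write $\nu_i=\nu(s_i)$ and identify a set of cells with its union.

\begin{definition}\label{def:local}
Let $\beta\in(0,1]$. The kernel $T$ is \emph{locally contractive} if $\tv{T(x,\cdot)-T(x',\cdot)}\le1-\beta$ whenever $x$ and $x'$ lie in the same cell.
\end{definition}

The discrete-time analysis in~\cite{WRWVD} requires a contraction for all pairs of states. Definition~\ref{def:local} imposes it only inside cells, so it allows metastable, periodic and reducible systems. Every finite Markov chain satisfies it with $\beta=1$ and its states as cells.

\begin{example}\label{ex:gauss}
Let the continuous state lie on the unit torus. From $(q,x)$ the system moves to $(q',F_q(x)+\sigma\xi)$, where $\xi$ is standard Gaussian, $F_q$ is $\ell$-Lipschitz, and $q'$ is drawn independently from a law depending on $q$. Cubes of diameter at most $\sigma/\ell$ give $\beta=1/2$ and $n=|\mathcal Q|\lceil \ell\sqrt d/\sigma\rceil^d$. The cells need only resolve the noise, and their size does not depend on the desired accuracy.
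\end{example}

The \emph{mixing time} $\tau\le\infty$ is the least $t\ge1$ such that $\tv{T^t(x,\cdot)-T^t(x',\cdot)}\le1/2$ for all $x,x'$. If $\tau<\infty$ and $\pi$ is invariant, then
\begin{equation}\label{eq:mix}
\tv{T^t(x,\cdot)-\pi}\le2^{-\lfloor t/\tau\rfloor}\qquad\text{for all }x.
\end{equation}

\subsection{Temporal Logic Specifications}

As in~\cite{WRWVD}, an iLTL or MITL formula $\varphi$ is built from atoms $y\sim c$, with ${\sim}\in\{<,\le,\ge,>\}$, by connectives and temporal operators without negation. Let $\varphi^{+\eps}$ be obtained by moving each threshold by $\eps$ so that its atom becomes stronger, and let $\varphi^{-\eps}$ be obtained by the opposite move.

\begin{definition}
An \emph{$\eps$-prediction} of $y$ is a step function $\hat y$ with finitely many steps such that $|\hat y(t)-y(t)|\le\eps$ for all $t\ge0$.
\end{definition}

Formulas can be evaluated on such functions by standard methods~\cite{AFH,WRWVD}. Verification thus reduces to prediction.

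\begin{lemma}\label{lem:logic}
Given $\eps$-predictions of the observables in $\varphi$, answer \texttt{yes} if they satisfy $\varphi^{+\eps}$, \texttt{no} if they violate $\varphi^{-\eps}$, and \texttt{unknown} otherwise. The answers \texttt{yes} and \texttt{no} are correct. The answer is not \texttt{unknown} if the system satisfies $\varphi^{+2\eps}$ or violates $\varphi^{-2\eps}$.
\end{lemma}

\begin{proof}
Each assertion holds for atoms at every time, and the truth of a formula without negation is monotone in the truth of its atoms.
\end{proof}

\subsection{Simulation Cost}

The verifier knows the partition, $\beta$, $\gamma$, a distribution $\rho$ on $\X$ and a tolerance $\delta\in[0,1/4]$. It can sample from $\mu$ and $\rho$. Its only access to $T$ is a simulator, which takes a state $x$ and returns a fresh sample from $T(x,\cdot)$. The \emph{cost} is the number of calls. Our main algorithm calls the simulator only at states that it has sampled or reached, while the lower bounds allow calls at arbitrary states.

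\begin{definition}
A system is \emph{admissible} if $T$ is locally contractive and has an invariant distribution $\pi$ with $\tv{\pi-\rho}\le\delta$.
\end{definition}

We abbreviate $\Phi=\Phi(\rho,\delta)$ and note that $\Phi\ge2$. Let $H_*$ attain the minimum in~\eqref{eq:Phi}, and set
\[
u=\frac{\rho(H_*)}{2|H_*|},\qquad H=\{i\in H_*:\rho_i\ge u\},\qquad w=\rho(H).
\]
The discarded cells have mass at most $\rho(H_*)/2$, so $w\ge\rho(H_*)/2$. Each of the three terms in~\eqref{eq:Phi} is at most $\Phi$. Therefore
\begin{equation}\label{eq:H}
w\ge2\delta,\qquad \frac1w\le2\Phi,\qquad \frac1{wu}\le4\Phi^3,\qquad \frac{\delta}{w^2u}\le8\Phi^2 .
\end{equation}

\section{Truncating the Time Horizon}\label{sec:horizon}

Throughout this section the system is admissible, $0<\eps<1/2$ and $\delta\le\eps/2$. We do not assume that $\tau$ is finite. Fix an integer $b\ge1$, and put $Q=T^b$ and $M=QT$. A \emph{round} consists of $b+1$ steps, and a run is written as
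\[
X_0\sim\mu,\qquad Y_j\sim Q(X_j,\cdot),\qquad X_{j+1}\sim T(Y_j,\cdot).
\]
An \emph{$m$-sample} from a distribution consists of a Poisson$(m)$ number of independent draws. Its counts in different cells are independent Poisson variables. A \emph{trial} is a simulation experiment that either succeeds or fails.

We aim at the following property, which is much weaker than closeness to $\pi$.

\begin{definition}
A distribution $\nu$ is \emph{diffuse} if $\nu(g)\le12\eps$ for every $g:\X\to[0,1]$ with $\pi(g)\le2\eps/\Phi+\delta$.
\end{definition}

If $\nu$ is diffuse and a kernel $P$ preserves $\pi$, then $\nu P$ is diffuse, because $\pi(Pg)=\pi(g)$. So a system that becomes diffuse stays diffuse forever.

\subsection{Settling of the Observable}

Let $c=\rho(\gamma)$ and let $r\ge\eps^{-2}$ be an integer.

\medskip\noindent\textbf{Settling trial.} Draw $x\sim\rho$ and average $\gamma$ over $r$ independent draws from $Q(x,\cdot)$. Succeed if the average is within $\eps$ of $c$.

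\begin{lemma}\label{lem:settle}
Suppose that the settling trial fails with probability at most $\eps/\Phi$ and that $\mu T^{t_0}$ is diffuse. Then $|y(t)-c|\le14\eps$ for all $t\ge t_0+b$.
\end{lemma}

\begin{proof}
Let $U=\{x:|Q\gamma(x)-c|>2\eps\}$. For $x\in U$, Hoeffding's inequality bounds the probability of success by $2e^{-2r\eps^2}\le1/2$. Hence $\rho(U)\le2\eps/\Phi$ and $\pi(U)\le2\eps/\Phi+\delta$. For $t\ge t_0+b$ the distribution $\mu T^{t-b}$ is diffuse, so
\[
|y(t)-c|\le\mu T^{t-b}(|Q\gamma-c|)\le2\eps+\mu T^{t-b}(U)\le14\eps.\qedhere
\]
\end{proof}

It remains to certify diffuseness. We give two trials, either of which is sufficient.

\subsection{Merging of Runs}

Let $m'>0$ and $J'=\lceil m'/(\beta\eps^2)\rceil$.

\medskip\noindent\textbf{Merging trial.} Choose $j$ uniformly in $\{0,\dots,J'-1\}$, and simulate $x\sim\mu M^j$ and $x'\sim\rho M^j$ independently. Draw an $m'$-sample from $Q(x,\cdot)$ and another from $Q(x',\cdot)$. Succeed if some cell meets both samples.

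\begin{lemma}\label{lem:merge}
If the merging trial fails with probability at most $\eps^2$, then $\mu M^{J'}$ is diffuse.
\end{lemma}

\begin{proof}
Let $f(x,x')$ be the probability of failure given the two states. With $a_i=Q(x,s_i)$ and $a_i'=Q(x',s_i)$, a union bound gives
\[
1-f(x,x')\le\sum_i(1-e^{-m'a_i})(1-e^{-m'a_i'})\le m'\sum_i\min(a_i,a_i').
\]
Two draws from $Q(x,\cdot)$ and $Q(x',\cdot)$ can be coupled to lie in the same cell with probability $\sum_i\min(a_i,a_i')$. Local contractivity then gives
\begin{equation}\label{eq:overlap}
\tv{M(x,\cdot)-M(x',\cdot)}\le1-\frac{\beta}{m'}\bigl(1-f(x,x')\bigr).
\end{equation}

Let $D_j=\tv{\mu M^j-\rho M^j}$, which is nonincreasing, and let $f_j$ be the probability of failure given $j$. Suppose that $D_j>0$. Write $\mu M^j-\rho M^j=D_j(\nu-\nu')$ with probability measures satisfying $D_j\nu\le\mu M^j$ and $D_j\nu'\le\rho M^j$. The average $\bar f$ of $f$ under $\nu\otimes\nu'$ then satisfies $D_j^2\bar f\le f_j$. By~\eqref{eq:overlap},
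\[
D_j-D_{j+1}\ge\frac\beta{m'}D_j(1-\bar f)\ge\frac\beta{m'}D_j^2(1-\bar f)\ge\frac\beta{m'}(D_j^2-f_j).
\]
The inequality between the outer terms also holds if $D_j=0$. Summing over $j<J'$ gives $1\ge(\beta J'/m')(D_{J'}^2-\eps^2)$, so $D_{J'}\le2\eps$. Since $\tv{\rho M^{J'}-\pi}\le\delta$, every $g$ in the definition of diffuseness satisfies $\mu M^{J'}(g)\le2\eps+\delta+\pi(g)\le5\eps$.
\end{proof}

\subsection{Spreading of Runs}

Let $L\ge1$ be an integer, and put
\begin{equation}\label{eq:par}
J=\left\lceil\frac{128\ln(1/\eps)}{\beta w}\right\rceil,\qquad m=\frac{160\,\Phi\,(L+1)}{\eps\beta},\qquad \theta=\frac{48}{m^2w}.
\end{equation}
By~\eqref{eq:H}, $mw\ge80(L+1)$.

\medskip\noindent\textbf{Spreading trial.} Simulate $J$ rounds from $\mu$. Choose $j$ uniformly in $\{0,\dots,J-1\}$ and draw a fresh $m$-sample from $Q(X_j,\cdot)$. Succeed if
\begin{enumerate}
\item[(i)] at most $L$ of $Y_0,\dots,Y_{J-1}$ lie in $H$;
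\item[(ii)] no cell of $H$ contains two points of the sample; and
\item[(iii)] at least $mw/4$ points of the sample lie in $H$.
\end{enumerate}

Call a cell $i\in H$ \emph{light for $x$} if $Q(x,s_i)\le\theta$. Call $x$ \emph{spread} if its light cells have total $Q(x,\cdot)$-mass at least $w/16$.

\begin{lemma}\label{lem:birthday}
If $x$ is not spread, then an $m$-sample from $Q(x,\cdot)$ satisfies both (ii) and (iii) with probability at most $3/4$.
\end{lemma}

\begin{proof}
Put $h=mw/8\ge1$. By Markov's inequality, the light cells receive at least $h$ points with probability at most $1/2$. The other cells of $H$ have independent Poisson counts $N_i$ with means $\lambda_i>m\theta$. For $z=1+m\theta/2$ we have $1+z\lambda_i\le e^{\lambda_i}$. Hence the probability that all these counts are at most $1$ and sum to at least $h$ is at most
\[
z^{-h}\prod_i\E\bigl[z^{N_i}\mathbf 1_{\{N_i\le1\}}\bigr]=z^{-h}\prod_ie^{-\lambda_i}(1+z\lambda_i)\le\frac1{1+hm\theta/2}=\frac14 .
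\]
Conditions (ii) and (iii) together imply one of these two events.
\end{proof}

The set $H$ may have small mass, in which case a run needs many rounds to reach it. A union bound over the rounds would lose a factor $1/w$ and would not match the lower bound. The next proof avoids this loss by counting visits to $H$ along a stationary run. This is the purpose of condition (i).

\begin{lemma}\label{lem:spread}
If the spreading trial fails with probability at most $\eps$, then $\mu M^J$ is diffuse.
\end{lemma}

\begin{proof}
Put $K=\theta/u$ and $K'=K(L+1)/(\eps^2\beta)\ge K$. By~\eqref{eq:par}, $K'\le48/(160^2\Phi^2wu)$. So~\eqref{eq:H} gives
\begin{equation}\label{eq:K}
K'\le\Phi/100,\qquad K'\delta\le w/64 .
\end{equation}
Fix $g:\X\to[0,1]$ with $\pi(g)\le2\eps/\Phi+\delta$. We must show that $\E\,g(X_J)\le12\eps$.

\emph{Safe cells.} For $0\le j<J$ define
\[
\psi_j(x)=\E\bigl[g(X_J)\,\mathbf 1\{\text{at most $L$ of }Y_{j+1},\dots,Y_{J-1}\text{ lie in }H\}\bigm|X_{j+1}=x\bigr].
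\]
This function does not depend on the initial distribution. Consider a run started from $\pi$. At most $L+1$ of its visits to $H$ are followed by at most $L$ further visits. Hence
\begin{equation}\label{eq:count}
\sum_{j<J}\pi(\mathbf 1_H\,T\psi_j)\le(L+1)\,\pi(g).
\end{equation}
Call a cell \emph{$j$-safe} if it contains a point $x'$ with $T\psi_j(x')\le\eps\beta/2$. On any other cell $T\psi_j>\eps\beta/2$ everywhere, so~\eqref{eq:count} implies
\begin{equation}\label{eq:unsafe}
\sum_{j<J}\ \sum_{i\in H\text{ not $j$-safe}}\pi_i\le\frac{2(L+1)\,\pi(g)}{\eps\beta}.
\end{equation}
In a $j$-safe cell, Markov's inequality gives $T(x',\{\psi_j>\eps\})\le\beta/2$. By local contractivity,
\begin{equation}\label{eq:safe}
T(x,\{\psi_j\le\eps\})\ge\beta/2\qquad\text{for every $x$ in a $j$-safe cell.}
\end{equation}

\emph{Hits.} Call $i\in H$ \emph{reliable} if $\pi_i\ge\rho_i/2$. An unreliable cell has $\rho_i-\pi_i>u/2$, so there are at most $2\delta/u$ of them. Return to the run started from $\mu$. Call round $j$ a \emph{hit} if $Y_j$ lies in a reliable cell that is light for $X_j$. If $X_j$ is spread, then by~\eqref{eq:K} the conditional probability of a hit is at least
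\[
w/16-2\delta\theta/u=w/16-2K\delta\ge w/32 .
\]
Call round $j$ \emph{decisive} if it is a hit and, in addition, either the cell of $Y_j$ is not $j$-safe or $\psi_j(X_{j+1})\le\eps$. By~\eqref{eq:safe}, a round that starts at a spread state is decisive with conditional probability at least $p=\beta w/64$.

\emph{Exceptional events.} We bound the probabilities of four events.
\begin{enumerate}
\item The run violates (i). This has probability at most $\eps$ by hypothesis.
\item Fewer than $J/2$ of $X_0,\dots,X_{J-1}$ are spread. By Lemma~\ref{lem:birthday}, the expected fraction of these states that are not spread is at most $4\eps$. So this has probability at most $8\eps$.
\item At least $J/2$ of these states are spread, but no round is decisive. Let $n_j$ count the spread states among $X_0,\dots,X_{j-1}$. The process
\[
(1-p)^{-n_j}\,\mathbf 1\{\text{no round before $j$ is decisive}\}
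\]
is a supermartingale. So this has probability at most $(1-p)^{J/2}\le\eps$.
\item Some round $j$ is a hit in a cell that is not $j$-safe. A given round is a hit in a given reliable cell $i$ with probability at most $\theta=Ku\le2K\pi_i$. By~\eqref{eq:unsafe} and~\eqref{eq:K}, this has probability at most
\[
4\eps K'\pi(g)\le4\eps\left(\frac{2\eps}{100}+\frac1{64}\right)\le\eps .
\]
\end{enumerate}
Let $j^*$ be the first $j<J$ with $\psi_j(X_{j+1})\le\eps$, and let $j^*=\infty$ if there is none. Outside the four events, (i) holds and $j^*<\infty$. By the Markov property at $X_{j^*+1}$,
\[
\E\bigl[g(X_J);\ \text{(i) holds},\ j^*<\infty\bigr]\le\E\bigl[\psi_{j^*}(X_{j^*+1});\ j^*<\infty\bigr]\le\eps .
\]
Adding the four probabilities gives $\E\,g(X_J)\le12\eps$.
\end{proof}

\section{Statistical Model Checking}\label{sec:smc}

\subsection{Discrete-time Systems}

To \emph{certify} a trial at level $f$, run $\lceil\lambda/f\rceil$ independent copies and pass if all of them succeed. A trial whose failure probability exceeds $f$ passes with probability at most $e^{-\lambda}$.

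\begin{algo}\label{alg:main}
Given $\eps$ and an error probability $\alpha$, perform the following stage for $k=1,2,\dots$
\begin{enumerate}
\item Set $b=2^k$ and $\lambda=\ln(10k^2/\alpha)$. Set
\begin{gather*}
R_0=\lceil\lambda\Phi/\eps\rceil,\qquad R=\lceil\lambda/\eps\rceil,\qquad R'=\lceil\lambda/\eps^2\rceil,\\
r=\lceil2\eps^{-2}\ln(200R_0)\rceil,\qquad L=\lceil12wJ+\log_2(100R)\rceil,\qquad m'=m\lceil100R\ln(100R')\rceil,
\end{gather*}
with $J$ and $m$ as in~\eqref{eq:par} and $J'=\lceil m'/(\beta\eps^2)\rceil$.
\item Try to certify the settling trial at level $\eps/\Phi$, the spreading trial at level $\eps$, and the merging trial at level $\eps^2$.
\item If the settling trial and at least one of the other two pass, set $t_1=(\max(J,J')+1)(b+1)$. Simulate $\lceil\eps^{-2}\ln(4t_1/\alpha)\rceil$ fresh runs of length $t_1$ from $\mu$. Let $\hat y(t)$ be the empirical mean of $\gamma$ at time $t$ for $t<t_1$, and let $\hat y(t)=\rho(\gamma)$ for $t\ge t_1$. Output $\hat y$ and halt.
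\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:upper}
Let $\eps,\alpha\in(0,1/2)$ and $\delta\le\eps/28$. On every admissible system, Algorithm~\ref{alg:main} with parameter $\eps/14$ has the following properties.
\begin{enumerate}
\item[(a)] The probability that it halts with an output that is not an $\eps$-prediction is at most $\alpha$.
\item[(b)] If $\tau<\infty$, then its expected cost is at most
\[
\tau\,\Phi(\rho,\delta)\left(\frac1{\eps\beta}\ln\frac{\tau\,\Phi(\rho,\delta)}{\eps\beta\alpha}\right)^{C},
\]
where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
We write $\eps$ for the parameter of the algorithm, so that $\delta\le\eps/2$ and the required accuracy is $14\eps$.

(a) The probability that some trial ever passes although its failure probability exceeds its level is at most $\sum_k3\alpha/(10k^2)\le\alpha/2$. Suppose that this does not happen and that the algorithm halts. By Lemma~\ref{lem:merge} or Lemma~\ref{lem:spread}, $\mu M^{\max(J,J')}$ is diffuse. Lemma~\ref{lem:settle} then gives $|y(t)-\hat y(t)|\le14\eps$ for all $t\ge t_1$. By Hoeffding's inequality and a union bound, the estimates for $t<t_1$ are all accurate to within $\eps$, except with probability $\alpha/2$.

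(b) The outcome of each trial is determined by draws from distributions of the form $Q(x,\cdot)$. Consider first an ideal stage, in which all these draws are independent samples from $\pi$. We use the standard Chernoff bounds~\cite{MU}.

Since $|\pi(\gamma)-c|\le\eps/2$, a settling trial fails with probability at most $2e^{-r\eps^2/2}\le1/(100R_0)$. So the settling trial passes with probability at least $0.99$.

By~\eqref{eq:H}, $w/2\le\pi(H)\le2w$. The count in (i) is binomial with mean at most $2wJ\le L/6$, so (i) fails with probability at most $2^{-L}\le1/(100R)$. The count in (iii) is Poisson with mean at least $mw/2$, so (iii) fails with probability at most $e^{-mw/16}\le1/(100R)$. Let $p_{\rm c}$ be the probability that (ii) fails. There are two cases.
\begin{itemize}
\item If $p_{\rm c}\le1/(100R)$, then the spreading trial passes with probability at least $0.97$.
\item If $p_{\rm c}>1/(100R)$, split an $m$-sample by fair coins into two independent $(m/2)$-samples. They meet a common cell with probability at least $p_{\rm c}/2$. Two $m'$-samples consist of $2m'/m$ independent such pairs. Hence a merging trial fails with probability at most $e^{-p_{\rm c}m'/m}\le1/(100R')$, and it passes with probability at least $0.99$.
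\end{itemize}
In both cases the ideal stage halts with probability at least $0.96$.

We have $J=O(\Phi\ln(1/\eps)/\beta)$ and $wJ=O(\ln(2/\eps)/\beta)$. Inspection of the parameters now shows that, for an absolute constant $C_1$ and
\[
N_k=\Phi\bigl(k\ln(\Phi/\alpha)/(\eps\beta)\bigr)^{C_1},
\]
stage $k$ makes at most $N_k$ draws from $Q$ in expectation. Its expected cost, including step 3, is at most $2^kN_k$. By~\eqref{eq:mix}, the real stage can be coupled with the ideal one except with probability $N_k2^{-\lfloor2^k/\tau\rfloor}$. This is at most $0.01$ for all $k\ge k_0$, for some $k_0$ with $2^{k_0}=O(\tau\ln(\tau\Phi/(\eps\beta\alpha)))$. Each such stage halts with probability at least $0.9$, and the stages use independent randomness. So the expected cost is at most
\[
\sum_{k\le k_0}2^kN_k+\sum_{k>k_0}10^{-(k-k_0)}2^kN_k=O(2^{k_0}N_{k_0}).\qedhere
\]
\end{proof}

To check an iLTL formula, run the algorithm for each of its observables, dividing $\alpha$ among them, and apply Lemma~\ref{lem:logic}. No further simulation is needed, however deeply the temporal operators are nested.

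\subsection{Continuous-time Systems}\label{sec:ct}

Let $(P_t)$ be the transition semigroup of a continuous-time system, such as a hybrid diffusion or its reduced chain, and let $y(t)=\mu P_t(\gamma)$. Fix a time step $h$. One call now simulates $h$ units of time and reports the state at any prescribed instants. As in~\cite{WRWVD}, we need to know how fast $y$ can change.

\begin{corollary}
Let $\eps,\alpha,\delta$ be as in Theorem~\ref{thm:upper}. Suppose that $T=P_h$ is locally contractive and that $(P_t)$ has an invariant distribution $\pi$ with $\tv{\pi-\rho}\le\delta$. Suppose that the verifier knows $\omega>0$ such that $|y(t)-y(t')|\le\eps/2$ whenever $|t-t'|\le\omega$. Then Theorem~\ref{thm:upper} holds for predictions on all real times, with $\tau$ the mixing time of $T$ and an extra factor $O(\ln(2+h/\omega))$ in the cost. In particular, Lemma~\ref{lem:logic} applies to MITL formulas.
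\end{corollary}

\begin{proof}
Every $P_t$ preserves diffuseness, so the proof of Lemma~\ref{lem:settle} covers all real $t\ge t_1h$. On $[0,t_1h]$, estimate $y$ on a grid of mesh at most $\omega$ and extend the estimates to a step function. The finer grid enters only through the union bound.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The lower bounds concern one safety formula, $\square(y<0.58)$. A \emph{safety verifier} for a class of systems must do the following on the members with finite mixing time. It accepts with probability at least $0.9$ if $\sup_ty(t)\le0.51$, and with probability at most $0.1$ if $\sup_ty(t)\ge0.65$. Theorem~\ref{thm:upper} gives such a verifier for admissible systems when $\delta\le10^{-3}$.

We use finite chains on $\{0\}\cup[n]$ that start in the extra state $0$, which has $\rho_0=0$. The states are numbered so that $\rho_1\ge\dots\ge\rho_n$, and $\gamma$ is the indicator of the even states in $[n]$. The bounds carry over to hybrid state spaces. Indeed, a chain $P$ on the cells lifts to the kernel $T(x,\cdot)=\sum_jP(i,j)\,\rho(\cdot\mid s_j)$ for $x\in s_i$, which has $\beta=1$ and whose simulator reveals nothing more.

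\subsection{With an Estimate of the Invariant Distribution}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,\Phi_0>0$ with the following property. Let $\rho$ be any distribution on $[n]$, let $\delta\in[0,1/4]$, and suppose that $\Phi=\Phi(\rho,\delta/100)\ge\Phi_0$. For every integer $\tau\ge1$ there is an admissible chain with mixing time at most $\tau$ on which every safety verifier for admissible chains has expected cost at least $c_0\,\tau\,\Phi/\ln\Phi$.
\end{theorem}

\begin{proof}
The safe chain forgets its state at every move. We compare it with a chain that is caught in a hidden set $A$, and much later spreads to a hidden set $B$ on which $\gamma=1$. Below, $o(1)$ refers to $\Phi\to\infty$, uniformly in all other data.

\emph{Consequences of a large $\Phi$.} Put $\delta'=\delta/100$, $\kappa=1/\Phi$, $\Lambda=1+\ln\Phi$ and $W_i=\rho_1+\dots+\rho_i$. Let $w_0=\max(4\delta',3\kappa)$ and
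\[
G=\{i\in[n]:W_i<w_0\text{ or }\rho_i=0\},\qquad I=[n]\setminus G .
\]
Then $\rho(G)<w_0$, and $I$ is an interval of indices. For $i\in I$ define
\[
\theta_i=\kappa+\frac{\delta'}{\Lambda W_i}\in[\kappa,1/2].
\]
The set $[i]$ is allowed in~\eqref{eq:Phi}, and it satisfies $i\le W_i/\rho_i$ and $1/W_i\le\Phi/3$. So at least one of $(W_i\rho_i)^{-1/3}$ and $(\delta'/(W_i^2\rho_i))^{1/2}$ is at least $\Phi/3$. In both cases
\begin{equation}\label{eq:atom}
\rho_i\le\frac{27\Lambda\,\theta_i}{\Phi^2W_i}.
\end{equation}
Comparison with an integral gives $\sum_{i\in I}\rho_i/W_i\le1+\ln(1/w_0)\le\Lambda$.

Let $\pi^0=\rho$ if $w_0=3\kappa$, and let $\pi^0=\rho(\cdot\mid I)$ otherwise. Then $\pi^0\le2\rho$, $\pi^0(G)\le3\kappa$ and $\tv{\pi^0-\rho}\le4\delta'$. From~\eqref{eq:atom} and the definition of $\theta_i$,
\begin{equation}\label{eq:S}
S^2:=\sum_{i\in I}\frac{(\pi^0_i)^2}{\theta_i}\le\left(\frac{11\Lambda}{\Phi}\right)^2,\qquad\sum_{i\in I}\pi^0_i(\theta_i-\kappa)\le2\delta'.
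\end{equation}
On $I$ the masses $\pi^0_i$ are nonincreasing and at most $S$. So the even states of $I$ have mass $1/2+o(1)$, and $\pi^0(\gamma)=1/2+o(1)$.

For a kernel $P$, call $(1-1/\tau)\,\mathrm{Id}+P/\tau$ its \emph{slowed version}. The safe chain is the slowed version of $T_0(x,\cdot)=\pi^0$. It is admissible, its mixing time is at most $\tau$, and $\sup_ty(t)\le\pi^0(\gamma)\le0.51$.

\emph{The unsafe chains.} Put each $i\in I$ in $A$ independently with probability $\theta_i$. Independently, mark each even $i\in I$ with probability $\kappa$. Let $B$ consist of the marked states outside $A$, and let $C=[n]\setminus(A\cup B)$. Define $\pi=v/\sum_iv_i$, where
\[
v_i=\begin{cases}\pi^0_i\,\kappa/\theta_i,&i\in A,\\ \pi^0_i\,(1-\kappa)/(1-\theta_i),&i\in I\setminus A,\\ \pi^0_i,&i\in G.\end{cases}
\]
By~\eqref{eq:S}, $\E\sum_i|v_i-\pi^0_i|=2\sum_{i\in I}\pi^0_i(\theta_i-\kappa)\le4\delta'$. Since $\tv{\pi-\pi^0}\le\sum_i|v_i-\pi^0_i|$, we have $\tv{\pi-\rho}\le84\delta'\le\delta$ with probability at least $0.95$. When $\delta=0$, we have $\pi=\rho$ surely.

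The variables $v(A)/\kappa$, $v(\gamma\mathbf 1_A)/\kappa$ and $v(B)/\kappa$ have means $1+o(1)$, $1/2+o(1)$ and $1/2+o(1)$. Their variances are at most $2\Phi S^2=o(1)$. So with probability $1-o(1)$, all three sets have positive mass and the mean of $\gamma$ under $\pi(\cdot\mid A\cup B)$ is at least $0.66$. Call the random choice \emph{valid} if this holds and $\tv{\pi-\rho}\le\delta$. It is valid with probability at least $0.9$.

Let $T_1$ resample from $\pi$ within the current one of the blocks $A,B,C$. Let $T_2$ do the same for the blocks $A\cup B$ and $C$, and let $T_3$ resample from $\pi$. State $0$ moves as if it belonged to $A$, and states in a block of zero mass resample from $\pi$. For small $\eta>0$, the kernel
\[
T^{(\eta)}=(1-\eta-\eta^2)\,T_1+\eta\,T_2+\eta^2\,T_3
\]
and its slowed version preserve $\pi$ and have finite mixing time. As $\eta\to0$, with probability tending to $1$ the slowed chain makes a $T_2$-move and no $T_3$-move by time $\lceil\eta^{-3/2}\rceil$. Its law at that time therefore tends to $\pi(\cdot\mid A\cup B)$. There are finitely many choices of $A$ and $B$. So for all small enough $\eta$, every valid choice gives an admissible chain with $\sup_ty(t)\ge0.65$.

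\emph{Indistinguishability.} Let $N=\lfloor\Phi/(400\Lambda)\rfloor$. Consider a deterministic procedure that makes $N$ adaptive calls $x_1,\dots,x_N$ and receives answers $z=(z_1,\dots,z_N)$. Let $P_0(z)=\prod_a\pi^0_{z_a}$ be the law of the answers under $T_0$. Let $P_1$ be their law under $T_1$, averaged over $A$ and $B$. We claim that
\begin{equation}\label{eq:close}
\tv{P_0-P_1}\le0.1 .
\end{equation}
Call $z$ \emph{good} if its entries are distinct and lie in $I$. Under $P_0$ this fails with probability at most $3N\kappa+N^2S^2$. Fix a good $z$. This also fixes the calls.

Let $P_2$ be the averaged law for the kernel that uses only the two blocks $A$ and $A^c=[n]\setminus A$. The marks are independent of $A$, and with probability at least $1-2N\kappa$ no $x_a$ or $z_a$ is marked. In that case, replacing $A^c$ by $C$ can only increase the likelihood of $z$. So $P_1(z)\ge(1-2N\kappa)P_2(z)$.

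Label each state by its block, $A$ or $A^c$. For $i\in I$, let $p_i(A)=\theta_i$ and $p_i(A^c)=1-\theta_i$ be the probabilities of its labels. Put $Z_A=v(A)/\kappa$ and $Z_{A^c}=v(A^c)/(1-\kappa)$. Then a state $i\in I$ with label $l$ has conditional probability $\pi^0_i/(p_i(l)Z_l)$ in its block. In the average over labelings, the factors $1/p_{z_a}$ cancel the probabilities of the labels of the distinct states $z_a$. Hence
\[
\frac{P_2(z)}{P_0(z)}\ge\E\sum\prod_{a=1}^N\frac1{Z_{l(z_a)}}.
\]
Here the expectation is over the labels of the states that are not answers. The sum is over the labelings of the answers that satisfy $l(z_a)=l(x_a)$ for all $a$.

At least one such labeling exists. From an answer, follow the pointers $z_a\mapsto x_a$. If they lead to a state that is not an answer, copy the label of that state. If they enter a cycle, use the label $A^c$. For this labeling let $Z=\max(1,Z_A,Z_{A^c})$. The states that are not answers contribute to each of $Z_A$ and $Z_{A^c}$ a sum with mean at most $1+\kappa$ and variance at most $S^2$, and for $Z_A$ the mean is at most $1$. The answers contribute at most $\sum_a\pi^0_{z_a}/\theta_{z_a}$ to either. Since $Z^{-N}\ge1-N(Z-1)$,
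\[
\frac{P_1(z)}{P_0(z)}\ge1-2N\kappa-N\Bigl(\kappa+2S+\sum_a\frac{\pi^0_{z_a}}{\theta_{z_a}}\Bigr).
\]
Multiplying the deficit by $P_0(z)$ and summing over good $z$, we obtain
\[
\tv{P_0-P_1}\le6N\kappa+2NS+2N^2S^2\le0.1,
\]
by~\eqref{eq:S}. This proves~\eqref{eq:close}. Conditioning on the internal randomness extends it to randomized procedures.

\emph{Conclusion.} Suppose that a safety verifier has expected cost at most $N\tau/10$ on the safe chain. Implement each call to a slowed kernel by a private coin, which calls the underlying kernel with probability $1/\tau$. The expected number of calls to $T_0$ is then at most $N/10$. So with probability at least $0.8$ the verifier accepts after at most $N$ such calls. By~\eqref{eq:close}, it accepts the slowed version of the random $T^{(\eta)}$ with probability at least $0.69$ when $\eta$ is small. Invalid choices account for at most $0.1$. Hence it accepts some admissible chain with $\sup_ty(t)\ge0.65$ with probability more than $0.1$, a contradiction.
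\end{proof}

The slack between $\Phi(\rho,\delta/100)$ and $\Phi(\rho,\delta)$ disappears for $\delta=0$, and it is at most a factor of $10$ for uniform $\rho$. For general $\rho$ and $\delta>0$ the two quantities can differ substantially, for example when a few cells carry mass of order $\delta$.

\subsection{Without an Estimate}

For comparison, we determine the cost when nothing is known about the invariant distribution. This case is much simpler.

\begin{theorem}\label{thm:none}
Suppose that no $\rho$ is given, but that the verifier knows a point $x_i$ in each cell. There is an algorithm that satisfies Theorem~\ref{thm:upper} on all locally contractive systems, with $n$ in place of $\Phi$. Conversely, for $n\ge2$, every safety verifier for all chains on $\{0\}\cup[n]$ has expected cost $\Omega(n\tau)$ on some chain with mixing time at most $\tau$.
\end{theorem}

\begin{proof}
Let $\ell=\lceil\ln(1/\eps)/\beta\rceil$. At stage $k$, let $c$ be the average of $\gamma$ over $r$ draws from $Q(x_1,\cdot)$. Use only the settling trial, with $x$ drawn from $T^j(x_i,\cdot)$ for uniformly random $i\in[n]$ and $j\in[\ell]$, and certify it at level $\eps/(n\ell)$. As in Lemma~\ref{lem:settle}, a correct certificate implies $\sum_{i,j}T^j(x_i,U)\le2\eps$.

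For $x\in s_i$, split $T(x,\cdot)$ into its common part with $T(x_i,\cdot)$ and a remainder of mass at most $1-\beta$. Decomposing $\ell$ steps according to the first use of a common part gives, for every distribution $\nu$,
\[
\nu T^\ell(U)\le\sum_{i,j}T^j(x_i,U)+(1-\beta)^\ell\le3\eps .
\]
Hence $|y(t)-c|\le5\eps$ for $t\ge\ell+b$, and earlier times are estimated directly. In the ideal stage, choose $r$ so that all averages are within $\eps/2$ of $\pi(\gamma)$ with probability $0.99$. The cost is then bounded as in Theorem~\ref{thm:upper}.

For the converse, take the slowed version of the chain that jumps uniformly to $[n]$. Making one even state absorbing gives $y(t)\to1$. If that state is chosen at random, $N$ calls to the underlying kernel involve it with probability at most $N/\lfloor n/2\rfloor$. Until then the two simulators agree. We conclude as in Theorem~\ref{thm:lower}.
\end{proof}

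\section{Case Study}\label{sec:case}

We evaluate $\Phi$ for three kinds of equilibrium. Accuracy, confidence and $\beta$ are fixed, and logarithmic factors are omitted.

\paragraph{Uniform equilibrium.} Each term of~\eqref{eq:Phi} is smallest for $H=[n]$, so $\Phi=1+n^{1/3}+\sqrt{\delta n}$. The table gives the resulting number of steps per mixing time. To show the scale, the last column substitutes $n=4\cdot20^{40}$, the largest number of cells in the experiments of~\cite{WRWVD}.

\begin{center}
\begin{tabular}{llll}
\toprule
Knowledge of $\pi$ & Method & Cost$/\tau$ & At $n=4\cdot20^{40}$\\
\midrule
none & Theorem~\ref{thm:none} (optimal) & $n$ & $10^{52.6}$\\
error polynomially small in $n$ & closeness test~\cite{WRWVD} & $n^{2/3}$ & $10^{35.1}$\\
fixed small error & Theorem~\ref{thm:upper} (optimal) & $n^{1/2}$ & $10^{26.3}$\\
error at most $n^{-1/3}$ & Theorem~\ref{thm:upper} (optimal) & $n^{1/3}$ & $10^{17.5}$\\
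\bottomrule
\end{tabular}
\end{center}

\paragraph{Concentrated equilibrium.} If $k$ cells carry half of the mass of $\rho$ and $\delta\le1/8$, then $\Phi=O(k^{1/3}+\sqrt{\delta k})$, whatever $n$ is. In Example~\ref{ex:gauss}, suppose that the equilibrium lies mostly within distance $O(\sigma)$ of a point. For fixed $d$, $\ell$ and $|\mathcal Q|$, the number of steps per mixing time then stays bounded as $\sigma\to0$, although $n$ grows like $\sigma^{-d}$.

\paragraph{Product equilibrium.} Let $\rho=\nu^{\otimes d}$, where $\nu$ is a fixed distribution with full support on a finite set. Write $\mathsf H$ for entropy and $\mathsf D$ for relative entropy. A set of cells of mass at least a fixed constant has at least $e^{d\mathsf H(\nu)-o(d)}$ elements, and the typical set attains this. So for fixed $\delta\in(0,1/4)$,
\[
\lim_{d\to\infty}\frac1d\ln\Phi(\rho,\delta)=\frac{\mathsf H(\nu)}2 .
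\]
For $\delta=0$ it can pay to use a rare set. The cells of type $q$ number $e^{d\mathsf H(q)+o(d)}$ and have total mass $e^{-d\mathsf D(q\|\nu)+o(d)}$. Every set $H$ has an inverse polynomial fraction of its mass in one type, and the whole type class does at least as well as any of its subsets. Hence
\[
\lim_{d\to\infty}\frac1d\ln\Phi(\rho,0)=\min_q\max\left\{\mathsf D(q\|\nu),\ \frac{\mathsf H(q)+2\mathsf D(q\|\nu)}3\right\}.
\]
Both limits are positive unless $\nu$ is a point mass.

Wang et al.\ report running times that grow logarithmically in $n$, on an example whose equilibrium reduces to a birth--death process. Theorem~\ref{thm:upper} gives a general guarantee for such concentrated equilibria. Theorem~\ref{thm:lower} shows that no black-box method scales in this way for a nondegenerate product equilibrium, even on a chain that mixes in one step.

\section{Conclusion}\label{sec:conclusion}

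For restartable, locally contractive black-box systems, the cost of an unbounded horizon is the mixing time multiplied by the quantity $\Phi$ in~\eqref{eq:Phi}. This holds for every estimate of the invariant distribution, at fixed accuracy and small tolerance, up to logarithmic factors and a constant factor in the tolerance. The cost is governed by how widely the equilibrium is spread and how well it is known, rather than by the size of the state space.

We have not optimized the dependence on $\eps$ and $\beta$. The lower bounds use kernels that are constant on cells but otherwise irregular. Whether smoothness of the dynamics across cells permits faster verification remains open.

\end{document}
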